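# On the Value of Foresight for EV Charging with a Finite Battery under Flat Net Energy Metering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a prosumer with rooftop solar and a price-inelastic household load under a time-invariant net energy metering tariff. With only an EV, or only a battery, a causal policy is known to match an oracle that sees the future. We ask how much is lost when the household has both and the battery's state-of-charge limits can bind. Performance is the saving over exporting all surplus and charging the EV from the grid.

Suppose net generation has a known law and is independent, or more generally conditionally increasing, over time. We give an explicit procrastination policy that earns at least the fraction
$$c(\kappa)=1-\frac{1}{2\left(\kappa+\sqrt{1-\kappa+\kappa^2}\right)}$$
of the oracle's expected saving. Here $\kappa\in(0,1]$ is the saving on a kWh delivered by the battery relative to a kWh of solar used directly. The constant is best possible over this class of processes for every $\kappa$. For a lossless battery or a zero sell rate it equals $3/4$, which is already tight for independent generation.

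A second policy needs no statistical knowledge and earns the fraction $2/(4-\kappa)$ on every sample path. At $\kappa=1$ this is $2/3$, which is optimal in the worst case over EV departure times and battery salvage values. The myopic policy of Jeon, Tong, and Zhao has no positive guarantee of this kind.

**Index Terms:** EV charging, energy storage, net energy metering, prophet inequality, competitive analysis.

## I. Introduction

We consider a household that divides its behind-the-meter (BTM) solar generation among its own load, an electric vehicle (EV), and a battery. Under net energy metering (NEM), exports earn less than imports cost, so the household saves by using its own generation.

With a flat tariff and an inelastic load, neither device needs a forecast on its own. A battery should store every surplus and cover every deficit that it can [6]. An EV should take every surplus and postpone purchases until its deadline forces them [3].

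With both devices, the household must decide whether stored energy goes to the EV. If it does, the house may later find the battery empty, while the EV could have been filled by later sunshine. If it does not, the next surplus may find the battery full.

Jeon, Tong, and Zhao [1] settle this priority with a myopic policy. They show that it is optimal when the state of charge (SoC) never reaches its limits, and otherwise compare it with an oracle by simulation. For their simulated rates and horizon, their sufficient condition requires over 100 kWh of storage, whereas the simulated battery holds 13.5 kWh. This leads to our question: *when the SoC limits bind, what fraction of the oracle's saving can a causal policy guarantee?*

### A. Related works

Procrastination under NEM was developed in [1], [2], extended to Markovian supply in [3], and applied to energy communities in [4]. Myopic storage control with flexible demand was studied in [5]. These works characterize optimal causal policies and do not give a worst-case ratio to the oracle for an EV with a finite battery. The single-device results quoted above are [3, Prop. 1] and the greedy storage theorem of Su and El Gamal [6]. For several deferrable loads, Subramanian et al. [7] showed that a causal policy cannot always match hindsight.

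For joint storage and load scheduling, Li and Dong [8] bound the additive gap to a look-ahead policy. Their gap vanishes as the battery and the horizon grow. For a storage-assisted producer without a deferrable load, the optimal competitive ratio is logarithmic in the range of the uncertain prices [9].

Comparisons of expected causal and clairvoyant rewards are called prophet inequalities. The classical constant is $1/2$ [10], and versions with replenished inventory and with trading appear in [11], [12]. In our problem, the cost of giving energy to the EV is unknown when the decision is made. It depends on whether the battery next empties or overflows, and it is correlated with later supply. We know of no earlier sharp constant for this setting.

Our proofs borrow several ideas.

- Reserving EV demand for direct solar resembles two-fare booking control [13].
- Lemma 1 combines greedy optimality [6] with a substitutes property familiar from network flows [14].
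- Acting on a prediction of the hindsight solution is the approach of [15].
- The forecast-free shares were suggested by averaging greedy solutions, as in [16].
- The probabilistic step uses Harris's inequality [17], [18].

### B. Summary of results and contributions

We use the EV and battery model of [1], including losses, rate limits, and salvage value, with arbitrary battery capacity. We restrict the tariff to be flat and the household load to be inelastic, so that the whole gap to the oracle comes from the interaction of the two devices.

First, we determine the exact guarantee for conditionally increasing generation with a known law (Theorems 1 and 2). It is $c(\kappa)$, which lies in $(1/2,3/4]$. For independent generation, the policy is computed from a one-dimensional linear recursion.

Second, we give a forecast-free policy with pathwise guarantee $2/(4-\kappa)$ (Theorem 3). Under arbitrary dependence, no guarantee above $(1+\kappa)/(2+\kappa)$ holds for all departure times and salvage values, even if the law is known (Theorem 4). The two bounds meet at $2/3$ when $\kappa=1$, and they never differ by more than $1/32$.

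Finally, we show that the myopic policy of [1] can earn an arbitrarily small fraction of the oracle's saving, even with independent generation (Proposition 2).

Vectors are in boldface, and $[x]^+=\max\{x,0\}$. Sums over $t$ run over the whole horizon. Proofs are in Appendix A, and the policies are summarized in Appendix B.

## II. Problem Formulation

The intervals are $t=0,\dots,T-1$. In interval $t$, the household chooses the EV charge $v_t$ and the storage operation $e_t$.

### A. Generation, EV charging, and storage model

*a) Net generation $(r_t)$:* The variable $r_t\in\mathbb R$ is BTM generation minus household load. It is observed before the decisions of interval $t$. We call $\mathbf r$ *conditionally increasing* if
$$r_t=\psi_t(r_0,\dots,r_{t-1},U_t),\tag{1}$$
where the $U_t$ are independent uniform variables and each $\psi_t$ is Borel and nondecreasing in every argument. This covers the independent model of [1], stochastically monotone Markov chains, and autoregressions with nonnegative coefficients. We assume (1) only where stated.

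*b) Remaining charging demand $(y_t)$:* The charger limits $\bar v_t\ge0$ are known, and $y_0=Y\le\sum_t\bar v_t$. The dynamics are
$$y_{t+1}=y_t-v_t,\qquad 0\le v_t\le\min\{y_t,\bar v_t\}.\tag{2}$$
The limit is constant in [1]. An EV that leaves before the end of the horizon has $\bar v_t=0$ after its departure.

*c) Storage operation $(e_t)$:* The battery has SoC $s_t\in[0,B]$ and efficiencies $\eta_c,\eta_d\in(0,1]$. We work with the deliverable energy $b_t=\eta_ds_t$. With $\bar b=\eta_dB$ and $\eta=\eta_c\eta_d$,
$$b_{t+1}=b_t+\eta[e_t]^+-[-e_t]^+\in[0,\bar b],\qquad -\underline e\le e_t\le\bar e.\tag{3}$$

*d) Net consumption $(z_t)$:* The meter reads $z_t=v_t+e_t-r_t$.

### B. NEM tariff model

The payment is $P(z)=\pi^+[z]^+-\pi^-[-z]^+$. Terminal SoC is worth $\beta$ per kWh, and unserved EV demand costs $\alpha$ per kWh. We assume
$$0\le\pi^-\le\eta_c\beta,\qquad \beta/\eta_d\le\pi^+\le\alpha,\qquad \pi^-<\eta\pi^+.\tag{4}$$
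For a flat tariff with a nonnegative sell rate, the price ordering of [1] implies (4). Define
$$\kappa=\frac{\pi^+-\pi^-/\eta}{\pi^+-\pi^-}\in(0,1],\qquad \theta=\frac{\beta/\eta_d-\pi^-/\eta}{\pi^+-\pi^-/\eta}\in[0,1].$$
Note that $\kappa=1$ when $\eta=1$ or $\pi^-=0$.

### C. Saving and the oracle

The household surplus is
$$R=-\sum_tP(z_t)+\beta s_T-\alpha y_T.$$
The baseline exports every surplus, imports every deficit, and buys all of $Y$ at the retail rate. It values the initial stored energy at the export revenue forgone in storing it:
$$R^0=-\sum_tP(-r_t)-\pi^+Y+\pi^-b_0/\eta .$$
The *saving* is $G=(R-R^0)/(\pi^+-\pi^-)$. For given devices and horizon, it is bounded uniformly in $\mathbf r$.

A causal policy, possibly randomized, chooses $(v_t,e_t)$ from $r_0,\dots,r_t$. The oracle knows $\mathbf r$ and earns $G^*$, the maximum of $G$ subject to (2) and (3). All ratios in this paper compare savings, not total surpluses.

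## III. Procrastination Sharing Policy

### A. Storage operation for a given charging schedule

A charging schedule $\mathbf v$ leaves the battery with the input $\mathbf q=\mathbf r-\mathbf v$. The *greedy rule* chooses the feasible $e_t$ closest to $q_t$. Let
$$W(\mathbf q)=\max_{\mathbf e\text{ satisfying }(3)}\Big\{\theta b_T-\sum_t[e_t-q_t]^+\Big\}.$$

**Lemma 1 (Greedy storage operation).** *The greedy rule attains $W(\mathbf q)$. The function $W$ is continuous and piecewise linear in each coordinate. Its right derivative $m_t(\mathbf q)$ in $q_t$ lies in $[0,1]$ and is nonincreasing in every coordinate of $\mathbf q$. It equals $1$ if $q_t<-\min\{\underline e,b_t\}$, where $b_t$ is the greedy level.*

Define
$$F(\mathbf v)=\sum_t\big([-r_t]^++v_t\big)+W(\mathbf r-\mathbf v).$$

**Lemma 2 (Saving of a schedule).** *Every feasible $(\mathbf v,\mathbf e)$ satisfies*
$$G\le\kappa F(\mathbf v)+(1-\kappa)\sum_t\min\{v_t,[r_t]^+\},\tag{5}$$
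*with equality if $y_T=0$ and $\mathbf e$ is greedy. The right side equals*
$$\sum_t\min\{v_t,[r_t]^+\}+\kappa(D+\theta b_T),\tag{6}$$
*where $D$ and $b_T$ are the total discharge and the final level of the greedy battery.*

Thus a kWh of solar sent directly to the EV saves $1$, and a kWh delivered by the battery saves $\kappa$.

### B. Offers and shares

The controller simulates a *reference household*, whose EV draws $\bar v_t$ in every interval and never fills. Its battery is greedy, starts at $b_0$, and has level $\hat b_t$. Set
$$a_t=\min\{\bar v_t,[r_t]^+\},\qquad o_t=\min\big\{\bar v_t,\,[r_t+\min\{\underline e,\hat b_t\}]^+\big\}.$$
The reference EV receives $o_t$ kWh of local energy, of which $a_t\le o_t$ is direct solar.

An *offer* is a pair $(t,u)$ with $0<u\le o_t$. It is *direct* if $u\le a_t$ and *stored* otherwise. Let $\chi$ be the indicator of direct offers. We order the offers lexicographically and write
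$$\int f=\sum_t\int_0^{o_t}f(t,u)\,du .$$

For $0<u\le\bar v_t$, define the *spare fraction*
$$\zeta(t,u)=1-m_t(r_0-\bar v_0,\dots,r_{t-1}-\bar v_{t-1},\;r_t-u,\;r_{t+1},\dots,r_{T-1}).\tag{7}$$
It is the part of the offer that the house would not miss if the EV took all earlier offers and no later ones. It depends on the future.

By Lemma 1, $\zeta$ lies in $[0,1]$, is nonincreasing in $u$, is nondecreasing in every $r_j$, and vanishes for $u>o_t$.

A *share* is a measurable function $x$ from offers to $[0,1]$ such that $x(t,\cdot)$ is determined by $r_0,\dots,r_t$. Let $\tilde x$ equal $x$ until the running integral of $x$ reaches $Y$, and zero afterwards. The *procrastination sharing policy* with share $x$ runs the real battery greedily and charges
$$v_t=\max\{w_t,\;y_t-\tau_t\},\qquad w_t=\int_0^{o_t}\tilde x(t,u)\,du,\qquad \tau_t=\sum_{j>t}\bar v_j.\tag{8}$$
For a constant charger limit, $\tau_t$ is the procrastination threshold $(T-t-1)\bar v$ of [1].

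**Proposition 1 (Reduction to offers).** *Let $H=F(\mathbf 0)$, $N=\int\zeta$, and $A=\int\chi$. On every sample path,*
$$G^*\le\kappa H+\kappa\min\{N,Y\}+(1-\kappa)\min\{A,Y\},\tag{9}$$
$$H\ge\int(1-\zeta).\tag{10}$$
*Every procrastination sharing policy is feasible, completes the charging, and earns*
$$G\ge\kappa H+\int\tilde x\,\big(\kappa\zeta+(1-\kappa)\chi\big).\tag{11}$$

The proposition recovers the single-device results. If $Y=0$, then (9) and (11) agree. If $B=0$, every offer is direct and has $\zeta=1$, so the share $x\equiv1$ earns $G^*=\min\{A,Y\}$.

## IV. Optimal Guarantees against the Oracle

### A. Generation with a known law

Let $p(t,u)=\mathbb E[\zeta(t,u)\mid r_0,\dots,r_t]$. By (11), the expected net value credited to an offer is
$$\omega=\kappa p+(1-\kappa)\chi.\tag{12}$$
Call an offer *early* if the integral of $p$ over the preceding offers is less than $Y$, and *late* otherwise.

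**Theorem 1 (Prophet inequality).** *Assume the model of Section II with $\mathbf r$ conditionally increasing, and let $k=1-c(\kappa)$. The procrastination sharing policy with*
$$x=\begin{cases}p/(4k),&\text{early stored offers},\\ \omega/(4k),&\text{early direct offers},\\ 0,&\text{late stored offers},\\ k,&\text{late direct offers}\end{cases}\tag{13}$$
*satisfies $\mathbb E[G]\ge c(\kappa)\,\mathbb E[G^*]$.*

The optimal causal policy therefore has the same guarantee. For $\kappa=1$, the rule on early offers is simply $x=p$: the EV takes the fraction of each offer that the house is expected not to miss.

For independent generation, $p$ is easy to compute. Let $\Lambda_t(b)=1$ for $b<0$ and $\Lambda_t(b)=0$ for $b\ge\bar b$. On $[0,\bar b)$, set
$$\Lambda_T(b)=\theta,\qquad \Lambda_t(b)=\mathbb E\big[\Lambda_{t+1}(b+\varphi(r_t))\big],$$
where
$$\varphi(q)=\eta\min\{[q]^+,\bar e\}-\min\{[-q]^+,\underline e\}.\tag{14}$$
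Then $1-p(t,u)$ is given by formula (17) of Appendix A, with $\Lambda_{t+1}$, $\hat b_t$, and $r_t-u$ in place of $\lambda_{t+1}$, $b_t$, and $q_t$.

**Theorem 2 (Sharpness).** *Fix prices and efficiencies satisfying (4), and let $\epsilon>0$. In each case below, there are device sizes, a horizon, and a law of $\mathbf r$ with $\mathbb E[G^*]>0$ for which every causal policy satisfies the stated bound.*

1. *Constant charger limit, conditionally increasing Markov generation: $\mathbb E[G]\le(c(\kappa)+\epsilon)\,\mathbb E[G^*]$.*
2. *Time-varying charger limit, independent generation: $\mathbb E[G]\le(c(\kappa)+\epsilon)\,\mathbb E[G^*]$.*
3. *Constant charger limit, independent generation: $\mathbb E[G]\le(3/4+\epsilon)\,\mathbb E[G^*]$.*

### B. Generation without a model

Let $\xi$ denote the total mass of the offers preceding a given offer.

**Theorem 3 (Forecast-free policy).** *In the model of Section II, let $c=2/(4-\kappa)$ and $k=1-c$. The procrastination sharing policy with*
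$$x=\begin{cases}c,&\xi<Y,\\ k,&\xi\ge Y,\text{ direct},\\ c-k,&Y\le\xi<2Y,\text{ stored},\\ 0,&\xi\ge2Y,\text{ stored}\end{cases}\tag{15}$$
*satisfies $G\ge c\,G^*$ for every sequence $\mathbf r$.*

For $\kappa=1$, the EV takes two thirds of the first $Y$ kWh offered and one third of the next $Y$ kWh.

**Theorem 4 (Limit under arbitrary dependence).** *Fix prices and efficiencies satisfying (4), and let $\epsilon>0$. There is an instance with $\mathbb E[G^*]>0$, a known Markov law, and an EV that leaves before the end of the horizon, in which every causal policy satisfies*
$$\mathbb E[G]\le(1+\theta+\epsilon)\,\frac{1+\kappa}{2+\kappa}\,\mathbb E[G^*].$$

As $\beta\downarrow\pi^-/\eta_c$, we have $\theta\to0$ while $\kappa$ is unchanged. So no guarantee above $(1+\kappa)/(2+\kappa)$ holds for all salvage values. This bound exceeds that of Theorem 3 by
$$\frac{\kappa(1-\kappa)}{(2+\kappa)(4-\kappa)}\le\frac1{32}.$$
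It is strictly below $c(\kappa)$, because $2\sqrt{1-\kappa+\kappa^2}>2-\kappa$. Hence the dependence assumption in Theorem 1 cannot be dropped.

### C. The myopic policy

The myopic policy of [1, Thm. 2] values each change in SoC at $\beta$. It plans the EV charging by a recursion in which the SoC is held at its current value.

**Proposition 2 (Myopic policy).** *Suppose $0\le\pi^-<\eta_c\beta$ and $\beta/\eta_d<\pi^+<\alpha$. For every integer $n\ge1$, there is an instance with independent generation and a constant charger limit in which the myopic policy has $\mathbb E[G]\le3$, while $G^*\ge\kappa n$.*

When the battery is full, the myopic recursion treats stored energy as available in all later intervals. It therefore postpones using that energy, and each new surplus is exported.

## V. Numerical Values

Table I evaluates the constants at $\eta_c=\eta_d=0.95$, the efficiencies simulated in [1].

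**Table I.** Fractions of the oracle's saving.

| $\pi^-/\pi^+$ | $\kappa$ | Sharp constant (Thms. 1, 2) | Forecast-free guarantee (Thm. 3) | Limit as $\theta\to0$ (Thm. 4) |
|---|---|---|---|---|
| 0 | 1 | 0.750 | 0.667 | 0.667 |
| 0.25 | 0.964 | 0.743 | 0.659 | 0.663 |
| 0.50 | 0.892 | 0.729 | 0.643 | 0.654 |
| 0.75 | 0.676 | 0.679 | 0.602 | 0.626 |

When the sell rate is a quarter of the retail rate, these battery losses lower either guarantee by less than one percentage point.

## VI. Conclusion

Under flat NEM with an inelastic load, foresight has no value for an EV alone or a battery alone. For the pair, with conditionally increasing generation of known law, its worst-case value is exactly the fraction $1-c(\kappa)$ of the oracle's expected saving. This is one quarter for a lossless battery.

For $\kappa<1$, we have not determined two related constants. One is the constant under arbitrary dependence, which Theorems 3 and 4 locate within $1/32$. The other is the constant for independent generation with a constant charger limit, which lies between $c(\kappa)$ and $3/4$. Price-elastic loads and time-of-use rates are not covered by our results.

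## Appendix A. Proofs

### A. Proof of Lemma 1

For $b\in[0,\bar b]$, let $W_t(b)$ be the optimal value from interval $t$ onward, so that $W_T(b)=\theta b$. Extend each $W_t$ continuously to $\mathbb R$, with slope $1$ below $0$ and slope $0$ above $\bar b$.

We show by backward induction that $W_t$ is continuous and piecewise linear, and that its right slope $\lambda_t(b)$ lies in $[0,1]$ and is nonincreasing in $b,q_t,\dots,q_{T-1}$. This holds at $t=T$.

Assume it holds at $t+1$. The feasible values of $e$ form an interval containing $0$. Since $W_{t+1}$ is nondecreasing and 1-Lipschitz, the objective
$$-[e-q_t]^++W_{t+1}\big(b+\eta[e]^+-[-e]^+\big)$$
is nondecreasing for $e\le q_t$ and nonincreasing for $e\ge q_t$. The greedy choice is therefore optimal.

The next greedy level is $b+\varphi(q_t)$ clipped to $[0,\bar b]$, with $\varphi$ as in (14). The greedy import is $[-q_t-\underline e]^++[-b-\varphi(q_t)]^+$. The extension of $W_{t+1}$ accounts for the clipping and for the second import term, so
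$$W_t(b)=W_{t+1}(b+\varphi(q_t))-[-q_t-\underline e]^+,\qquad b\in[0,\bar b].\tag{16}$$
Hence $\lambda_t(b)=\lambda_{t+1}(b+\varphi(q_t))$ on $[0,\bar b)$. As $\varphi$ is nondecreasing, this completes the induction.

The greedy level $b_t$ and the imports before $t$ depend only on $q_0,\dots,q_{t-1}$, and $b_t$ is nondecreasing in these variables. Differentiating (16) in $q_t$ gives
$$m_t(\mathbf q)=\begin{cases}1,&q_t<-\underline e,\\ \lambda_{t+1}(b_t+q_t),&-\underline e\le q_t<0,\\ \eta\,\lambda_{t+1}(b_t+\eta q_t),&0\le q_t<\bar e,\\ 0,&q_t\ge\bar e.\end{cases}\tag{17}$$
This lies in $[0,1]$. It is nonincreasing in $q_t$, in later coordinates through $\lambda_{t+1}$, and in earlier coordinates through $b_t$. The last claim of the lemma follows because $\lambda_{t+1}=1$ on $(-\infty,0)$. ∎

### B. Proof of Lemma 2

Let $\Delta=\pi^+-\pi^-$, so that $P(z)=\pi^+z+\Delta[-z]^+$. Summing (3) over $t$ gives
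$$\beta s_T-\frac{\pi^-}{\eta}b_0=\Delta\kappa\theta\,b_T+\pi^-\sum_t[e_t]^+-\frac{\pi^-}{\eta}\sum_t[-e_t]^+ .$$
Substitute this and $\sum_tv_t=Y-y_T$ into $R-R^0$ to obtain
$$G=\kappa\theta b_T+\sum_t\Big([r_t]^+-[-z_t]^+-[e_t]^++\kappa[-e_t]^+\Big)-\frac{\alpha-\pi^+}{\Delta}\,y_T .$$
Using $z_t=v_t+e_t-r_t$, the summand equals
$$\kappa\big([-r_t]^++v_t-[z_t]^+\big)+(1-\kappa)\big([r_t]^+-[q_t-e_t]^+-[e_t]^+\big).$$

The sum of the first brackets, plus $\theta b_T$, is at most $F(\mathbf v)$. Equality holds for the greedy rule by Lemma 1.

The second bracket is at most $[r_t]^+-[q_t]^+=\min\{v_t,[r_t]^+\}$. Equality holds when $e_t$ lies between $0$ and $q_t$, as it does under the greedy rule. Since $\alpha\ge\pi^+$, this proves (5) and its equality case.

Under the greedy rule, the first bracket equals $v_t$ if $q_t\ge0$, and $[r_t]^++[-e_t]^+$ if $q_t<0$. In both cases it is $\min\{v_t,[r_t]^+\}+[-e_t]^+$, which gives (6). ∎

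### C. Proof of Proposition 1

For $\mathbf 0\le\mathbf v\le\bar{\mathbf v}$, raise the coordinates from zero in chronological order. This gives
$$F(\mathbf v)-H=\sum_t\int_0^{v_t}\Big(1-m_t(r_0-v_0,\dots,r_{t-1}-v_{t-1},r_t-u,r_{t+1},\dots,r_{T-1})\Big)du.\tag{18}$$
In particular, $F(\bar{\mathbf v})=H+N$.

*Proof of (9).* Since $0\le m_t\le1$, the function $F$ is nondecreasing and $F(\mathbf v)\le H+\sum_tv_t$. Every feasible $\mathbf v$ therefore has $F(\mathbf v)\le H+\min\{N,Y\}$. It also has $\sum_t\min\{v_t,[r_t]^+\}\le\min\{A,Y\}$. Now apply (5).

*Proof of (10).* Put $d_t=\min\{\underline e,\hat b_t\}$. The reference household imports $[\bar v_t-r_t-d_t]^+$ in interval $t$, and
$$[-r_t]^++\bar v_t-[\bar v_t-r_t-d_t]^+=\min\big\{[-r_t]^++\bar v_t,\;[r_t]^++d_t\big\}\ge o_t .$$
Summing and using $\theta\hat b_T\ge0$ gives $H+N=F(\bar{\mathbf v})\ge\sum_to_t=\int1$.

*Feasibility.* We have $0\le w_t\le\bar v_t$ and $\sum_tw_t\le Y$. By (8), $y_{t+1}=\min\{y_t-w_t,\tau_t\}$. Induction on $t$ gives
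$$\sum_{j\ge t}w_j\le y_t\le\sum_{j\ge t}\bar v_j .$$
Hence $w_t\le v_t\le\min\{y_t,\bar v_t\}$ and $y_T=0$.

*Proof of (11).* The policy attains equality in (5). Since $v_j\le\bar v_j$, Lemma 1 shows that the integrand in (18) is at least $\zeta(t,u)$. Thus
$$G\ge\kappa H+\sum_t\int_0^{v_t}g_t(u)\,du,\qquad g_t(u)=\kappa\zeta(t,u)+(1-\kappa)\mathbb 1_{u\le a_t}.$$
The function $g_t$ is nonnegative and nonincreasing. The function $\tilde x(t,\cdot)$ takes values in $[0,1]$ and has integral $w_t\le v_t$. Therefore
$$\int_0^{v_t}g_t\,du\ge\int_0^{w_t}g_t\,du\ge\int_0^{o_t}\tilde x\,g_t\,du .$$
Summing over $t$ proves (11). ∎

### D. Two auxiliary lemmas

The first lemma is deterministic and is used for both policies.

**Lemma 3 (Sufficient conditions on a share).** *Let $c\in[0,1]$ and $k=1-c$. Let $p$ be any measurable function from offers to $[0,1]$, and define $\omega$ by (12). Suppose that*
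$$\int\big[\kappa k(1-p)+x\omega\big]\ge c\Big[\kappa\min\Big\{\int p,\,Y\Big\}+(1-\kappa)A\Big],\tag{19}$$
$$\int\big[x(1-\omega)-\kappa k(1-p)\big]\le kY.\tag{20}$$
*Then*
$$\int\big[\kappa k(1-p)+\tilde x\omega\big]\ge c\Big[\kappa\min\Big\{\int p,\,Y\Big\}+(1-\kappa)\min\{A,Y\}\Big].\tag{21}$$

*Proof.* If $\int x\le Y$, then $\tilde x=x$ almost everywhere, and (19) suffices.

Otherwise $\int\tilde x=Y$. Since $\tilde x\le x$ and $\omega\le1$, we have $\int\tilde x\omega\ge Y-\int x(1-\omega)$. By (20), the left side of (21) is at least $Y-kY=cY$. The right side is at most $cY$. ∎

The second lemma is the only place where (1) is needed. It uses Harris's inequality [17], [18]: if $f$ and $g$ are bounded measurable functions of finitely many independent real random variables, with $f$ nondecreasing and $g$ nonincreasing in each variable, then $\mathbb E[fg]\le\mathbb E[f]\,\mathbb E[g]$.

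**Lemma 4 (Realized and predicted spare energy).** *Let $\mathbf r$ be conditionally increasing, let $p$ be as in Section IV-A, and put $\bar N=\int p$. Then*
$$\mathbb E[\min\{N,Y\}]\le\mathbb E[\min\{\bar N,Y\}].$$

*Proof.* By (1), $\mathbf r$ is nondecreasing in $\mathbf U=(U_0,\dots,U_{T-1})$. Hence so is $\zeta(t,u)$ for each fixed $(t,u)$.

Integrate $\zeta(t,u)$ over $U_{t+1},\dots,U_{T-1}$. By (1), the result depends on $U_0,\dots,U_t$ only through $r_0,\dots,r_t$, so it is a version of $p(t,u)$. This version is nondecreasing in $\mathbf U$.

Because $o_t$ is known at time $t$, both $\zeta$ and $p$ vanish for $u>o_t$. We can thus write $N$ and $\bar N$ as integrals over a fixed domain:
$$N=\sum_t\int_0^{\bar v_t}\zeta(t,u)\,du,\qquad \bar N=\sum_t\int_0^{\bar v_t}p(t,u)\,du .$$
It follows that $I=\mathbb 1_{\bar N<Y}$ is nonincreasing in $\mathbf U$.

Fix $U_0,\dots,U_t$, apply Harris's inequality in the remaining variables, and take expectations. This gives $\mathbb E[\zeta(t,u)I]\le\mathbb E[p(t,u)I]$. Integrating over $(t,u)$ yields $\mathbb E[NI]\le\mathbb E[\bar NI]$. Therefore
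$$\mathbb E[\min\{N,Y\}]\le\mathbb E[NI+Y(1-I)]\le\mathbb E[\bar NI+Y(1-I)]=\mathbb E[\min\{\bar N,Y\}].\qquad∎$$

### E. Proof of Theorem 1

Write $c=c(\kappa)$. From $1/(2k)=\kappa+\sqrt{1-\kappa+\kappa^2}$, we get $k\in[1/4,1/2)$ and
$$4(1-\kappa)k^2+4\kappa k=1.\tag{22}$$
Set $L=1/(4k)$ and $\delta=L-c$. Then
$$L=k+\kappa c\le1,\qquad \delta=k-(1-\kappa)c=L(1-2k)^2\ge0 .$$
In particular, (13) defines a share.

The integral of $p$ over the early offers is $\min\{\bar N,Y\}$. On stored offers, $\omega=\kappa p$. On direct offers, $1-\omega=\kappa(1-p)$.

*Condition (19).* On early offers,
$$\kappa k(1-p)+x\omega-c\omega=\begin{cases}\kappa L(p-2k)^2,&\text{stored},\\ L(\omega-2k)^2,&\text{direct}.\end{cases}$$
So the integrand of (19) is at least $c\omega$ there. On late direct offers it equals $k$, which is at least $c(1-\kappa)$ because $\delta\ge0$. On late stored offers it is nonnegative. Integration gives (19).

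*Condition (20).* On early stored offers, the identity $L-k=\kappa c$ shows that the integrand is
$$Lp(1-\kappa p)-\kappa k(1-p)=kp-\kappa L(p-2k)^2\le kp .$$
On early direct offers, $L\omega-k=\kappa(Lp-\delta)$, so the integrand is
$$(1-\omega)(L\omega-k)=\kappa^2(1-p)(Lp-\delta)=\kappa^2\big[kp-L(p-1+2k)^2\big]\le kp .$$
The integrand is zero on late direct offers and nonpositive on late stored offers. Its integral is therefore at most $k\min\{\bar N,Y\}\le kY$.

*Conclusion.* The quantities $o_t$, $a_t$, and $\tilde x(t,\cdot)$ are known at time $t$. We may therefore replace $\zeta$ by $p$ when taking expectations in (10) and (11). Combining these with (9) and Lemma 4 gives
$$\mathbb E[G]-c\,\mathbb E[G^*]\ge\mathbb E\Big[\int\big[\kappa k(1-p)+\tilde x\omega\big]-c\kappa\min\{\bar N,Y\}-c(1-\kappa)\min\{A,Y\}\Big].$$
The right side is nonnegative by Lemma 3. ∎

### F. Proof of Theorem 2

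Fix an integer $n$ and parameters $p_0\in(0,1)$ and $\rho\in[0,1]$. Take
$$\bar b=1,\quad b_0=0,\quad \bar e=1/\eta,\quad \underline e=1,\quad \bar v=1/n,\quad Y=p_0n .$$
The horizon begins with $n$ cycles. Cycle $j$ consists of:

1. one *sunny* interval with $r_t=1/\eta+1/n$;
2. $n$ *idle* intervals with $r_t=0$;
3. one interval with $r_t=-\ell_j$, where $\ell_j\in\{0,1\}$ and $\Pr(\ell_j=0)=p_0$.

A *final stretch* of $n^2$ intervals follows, each with $r_t=\gamma/n$, where $\gamma\in\{0,1\}$ and $\Pr(\gamma=1)=\rho$. The variables $\ell_1,\dots,\ell_n,\gamma$ are independent. The only dependence in $\mathbf r$ is the relation $r_t=r_{t-1}$ inside the final stretch, so $\mathbf r$ is Markov and conditionally increasing.

*Causal policies.* Let $X_j$ be the EV charge during the idle intervals of cycle $j$. We bound the terms of (6).

- Direct charging is at most $1$ over all sunny intervals, and at most $\gamma(Y-\sum_jX_j)$ in the final stretch.
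- Each sunny interval fills the greedy battery. Its discharge in cycle $j$ is at most $\min\{1,X_j+\ell_j+1/n\}\le\ell_j+(1-\ell_j)X_j+1/n$.
- In the final stretch, the greedy battery never discharges if $\gamma=1$ and never charges if $\gamma=0$. Its discharge there, plus $\theta b_T$, is at most $1$.

Consequently,
$$G\le\kappa\sum_j\big[\ell_j+(1-\ell_j)X_j\big]+\gamma\Big(Y-\sum_jX_j\Big)+3 .$$
By causality, $X_j$ is independent of $\ell_j$ and of $\gamma$. Since $0\le\sum_jX_j\le Y$,
$$\mathbb E[G]\le\kappa(1-p_0)n+\max\{\kappa p_0,\rho\}\,Y+3.\tag{23}$$

*The oracle.* If $\gamma=1$, charge only in the final stretch. By (6), this earns at least $\kappa\sum_j\ell_j+Y$.

If $\gamma=0$, charge as much as possible in the idle intervals of the cycles with $\ell_j=0$, and finish in the final stretch. This earns at least $\kappa\sum_j\ell_j+\kappa\min\{Y,n-\sum_j\ell_j\}$.

The variable $n-\sum_j\ell_j$ has mean $Y$ and variance at most $n$. Hence
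$$\mathbb E[G^*]\ge\kappa(1-p_0)n+\big(\rho+(1-\rho)\kappa\big)Y-\sqrt n.\tag{24}$$

*Part 1.* Take $p_0=2(1-c(\kappa))$ and $\rho=\kappa p_0$. By (22), $1+(1-\kappa)p_0^2=2(1-\kappa p_0)$. As $n\to\infty$, the ratio of the right sides of (23) and (24) tends to
$$\frac{1-p_0+p_0^2}{1+(1-\kappa)p_0^2}=1-\frac{p_0(1-\kappa p_0)}{2(1-\kappa p_0)}=c(\kappa).$$

*Part 2.* Keep these parameters, and replace the final stretch by a single interval with $\bar v_t=Y$ and $r_t=\gamma Y$. Generation is now independent, and the proofs of (23) and (24) are unchanged.

*Part 3.* In the original instance, take $p_0=1/2$ and $\rho=0$. Generation is independent, and the ratio tends to $3/4$. ∎

### G. Proof of Theorem 3

Here
$$0<c-k=k-(1-\kappa)c\le k,\qquad (2-\kappa)c=2k .$$
We apply Lemma 3 with $p=\zeta$. The *first block* consists of the offers with $\xi<Y$, and the *second block* of those with $Y\le\xi<2Y$.

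*Condition (20).* In the first block, the integrand is $c-\kappa k-\kappa(c-k)\zeta$ on stored offers and $\kappa(c-k)(1-\zeta)$ on direct offers. Both are at most $c-\kappa k$.

On stored offers of the second block, it is
$$(1-\kappa)(c-k)+\kappa(c-2k)(1-\zeta)\le(1-\kappa)(c-k).$$
It is nonpositive on all other offers. Each block has mass at most $Y$, so the integral is at most
$$\big[c-\kappa k+(1-\kappa)(c-k)\big]Y=\big[(2-\kappa)c-k\big]Y=kY .$$

*Condition (19).* Put $S=\kappa k(1-\zeta)+x\omega-c(1-\kappa)\chi$. We must show that $\int S\ge\kappa c\min\{N,Y\}$.

- In the first block, $S=\kappa k+\kappa(c-k)\zeta\ge\kappa c\zeta$.
- On all later direct offers, $S=k-c(1-\kappa)=c-k\ge\kappa(c-k)$.
- On stored offers of the second block, $S=\kappa[k(1-\zeta)+(c-k)\zeta]\ge\kappa(c-k)$.
- On the remaining offers, $S\ge0$.

If the total mass of offers is at most $Y$, the first item suffices.

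Otherwise, let $N_1$ be the integral of $\zeta$ over the first block, and let $\mu$ be the mass of the second. Either $\mu=Y$, or there are no further offers and $N\le N_1+\mu$. In both cases $N_1+\mu\ge\min\{N,Y\}$, so
$$\int S\ge\kappa kY+\kappa(c-k)(N_1+\mu)\ge\kappa c\min\{N,Y\}.$$

By (9)–(11), $G-cG^*$ is at least the left side of (21) minus its right side, with $p=\zeta$. Lemma 3 shows that this is nonnegative. ∎

### H. Proof of Theorem 4

Take $T=2n+1$, $Y=\bar b=b_0=1$, and $\bar e=\underline e=1/n$. Let $\bar v_t=1$ for $t\le n$ and $\bar v_t=0$ afterwards. Let $\gamma\in\{0,1\}$ have $\Pr(\gamma=1)=\kappa/(1+\kappa)$, and set
$$r_t=0\ \ (t<n),\qquad r_n=\gamma,\qquad r_t=-\gamma/n\ \ (t>n).$$
This process is Markov.

For a causal policy, $X=\sum_{t<n}v_t$ is independent of $\gamma$. If $\gamma=0$, the greedy battery discharges at most $X+1/n$, and (6) gives $G\le\kappa(X+1/n+\theta)$. If $\gamma=1$, direct charging is at most $1-X$ and $D+b_T\le1+1/n$, so $G\le1-X+\kappa(1+1/n)$. The terms in $X$ cancel in expectation, leaving
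$$\mathbb E[G]\le\kappa(1+\theta+1/n).$$

If $\gamma=0$, the oracle charges $1/n$ in each interval $t<n$ and earns $\kappa$. If $\gamma=1$, it charges only at $t=n$, leaves the battery to the house, and earns $1+\kappa$. Hence $\mathbb E[G^*]\ge\kappa(2+\kappa)/(1+\kappa)$. Taking $n\ge1/\epsilon$ completes the proof. ∎

### I. Proof of Proposition 2

Use the devices and cycles from the proof of Theorem 2, now with $b_0=1$, $Y=n$, and all $\ell_j=0$. In the final stretch, let the $r_t$ be independent, equal to $1/n$ with probability $1/n$ and to $0$ otherwise. Charging at full rate in all idle intervals shows that $G^*\ge\kappa n$.

Consider an interval $t$ of a cycle in which the battery is full. The myopic recursion allows $e\in[-1,0]$ in this and every later interval, at a cost of $\beta'=\beta/\eta_d$ per kWh discharged. Since $\pi^-<\beta'<\pi^+$, its unique best storage action for a given $v$ is $e=-[v-r]^+$. The recursion is therefore the battery-free problem with retail rate $\beta'$ and sell rate $\pi^-$.

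By the case $B=0$ of Proposition 1, the cost-to-go from $t+1$ with remaining demand $y\le Y$ is, up to a constant,
$$\beta'y-(\beta'-\pi^-)\,\mathbb E\Big[\min\Big\{y,\sum_{j>t}a_j\Big\}\Big].$$
The final stretch supplies $Y$ kWh with positive probability, so the expectation is strictly increasing on $[0,Y]$. When $r_t=0$, charging now costs $\beta'$ per kWh, and postponing is strictly cheaper.

By induction, the myopic policy keeps the battery full throughout the cycles, and during the cycles it charges the EV only in sunny intervals. In (6), the cycles contribute at most $1$. The final stretch contributes at most its total generation plus the $1$ kWh held in the battery. That generation has mean $1$, so $\mathbb E[G]\le3$. ∎

## Appendix B. Algorithms

**Algorithm 1: Procrastination sharing policy**

Initialize $\hat b_0=b_0$ and $y_0=Y$. For $t=0,\dots,T-1$:

1. Observe $r_t$, and compute $a_t$ and $o_t$ from the reference level $\hat b_t$.
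2. Compute the share $x(t,\cdot)$. Use (13) if generation is conditionally increasing with a known law, and (15) otherwise.
3. Set $w_t=\min\big\{\int_0^{o_t}x(t,u)\,du,\;Y-\sum_{j<t}w_j\big\}$.
4. Charge the EV by $v_t=\max\{w_t,\;y_t-\tau_t\}$.
5. Choose the feasible $e_t$ closest to $r_t-v_t$, and update $y_t$ and $b_t$ by (2) and (3).
6. Set $\hat b_{t+1}=\min\big\{\bar b,\;[\hat b_t+\varphi(r_t-\bar v_t)]^+\big\}$.
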